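# Integrated Powered Density without Slicing: Minimax Rates for Screening Continuous Covariates with Survival Outcomes

Claude

*Autonomous unpublished manuscript*

**Summary.** Integrated powered density (IPOD) ranks a covariate by how much $\int_0^t f^\gamma(u|x)\,du$ varies with its value $x$. The original proposal slices continuous covariates. We determine how accurately the unsliced index can be estimated for $p\ge n$ covariates at once from $n$ right-censored observations. We assume Hölder smoothness $s$ in time and $\beta$ in the covariate, covariate densities and follow-up probabilities bounded below, and independent censoring given each single covariate. For survival densities bounded away from zero and $\gamma\ne1$, the minimax rate is
$$\Big(\frac{\log p}{n}\Big)^{\beta/(2\beta+1)}+\Big(\frac{\sqrt{\log p}}{n}\Big)^{1/\{1+1/(2\beta)+1/(4s)\}},$$
which yields the exact dimension exponent for sure screening. For densities that may vanish and $\gamma<1$, we find the rate within a factor $(\log n)^4$. For $p\ge n^8$, we also prove lower bounds for every estimator that maximizes pairwise comparisons over one fixed slicing into equal intervals. In explicit parameter ranges, all such estimators lose a power of $n$.

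**Key words:** Integral functional; Integrated powered density; Minimax lower bound; Slicing; Survival analysis; Variable screening.

## 1. Introduction

Screening shortens a very long list of candidate predictors while aiming to lose none that matter (Fan and Lv, 2008). For survival outcomes, Hong, Chen, Christiani, and Li (2018) proposed comparing the curves $\int_0^t f^\gamma$ across the levels of each covariate. The power $\gamma=1$ gives a Kolmogorov statistic, and other powers reweight the follow-up period. Following Mai and Zou (2015), they cut each continuous covariate into slices and gave sufficient conditions for sure screening. Their work leaves open how well any procedure can learn the unsliced index, and what slicing costs.

Two lines of research bear on these questions. The first estimates conditional distribution functions (Dabrowska, 1989) and conditional densities (Efromovich, 2007; Li et al., 2021). The second estimates integral functionals of a single density. Smooth functionals can be estimated at the root-$n$ rate exactly when the smoothness is at least $1/4$ (Bickel and Ritov, 1988; Birgé and Massart, 1995; Kerkyacharian and Picard, 1996). Slower rates arise when the density may vanish (Han et al., 2020; Goldenshluger and Lepski, 2022). The closest localized result that we know is the rate of Kennedy et al. (2024) for conditional treatment effects. Its exponents have the same form as those in our Theorem 1, although it concerns a different functional, with roughness in the covariates rather than in the outcome.

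Combining the two lines in the obvious way means applying an optimal functional estimator within each slice. This is not optimal in general, because different features of the density in time need different amounts of smoothing in the covariate.

This article makes three contributions. First, for positive densities and $\gamma\neq1$, we find the minimax rate up to constants. The ordinary regression rate persists down to time smoothness $\beta/(4\beta+2)$, which is below the classical $1/4$. Second, for densities that may vanish and $\gamma<1$, we find the rate up to logarithms. Third, we show that pairwise comparison over a single fixed slicing can be polynomially suboptimal, whatever is computed within the slices. To our knowledge, these rates are new even without censoring.

Section 2 defines the index and its estimators. Section 3 gives the conditions and results, and Section 4 illustrates them. Section 5 discusses their limits. All proofs are in Section 6.

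## 2. Unsliced IPOD for Survival Outcomes

We observe $n$ independent copies of $(Y,\delta,X_1,\ldots,X_p)$, where $Y=\min(T,C)$ and $\delta=I(T\le C)$. The study period and the range of each covariate are $[0,1]$. Let $\mathcal M$ be the set of covariates on which the law of $T$ given $(X_1,\ldots,X_p)$ depends. Write $f_j(t|x)$ for the density of $T$ given $X_j=x$, and define
$$\Phi_j(t,x)=\int_0^t f_j^\gamma(u|x)\,du,\qquad \mathcal I_j=\sup_{x,x',t\in[0,1]}|\Phi_j(t,x)-\Phi_j(t,x')|.$$
This is criterion (1) of Hong et al. (2018), with covariate values in place of categories.

The smoothness indices $s,\beta$ and the constants $\theta,B$ are specified in Section 3. Put $L=\log p$, $\bar\beta=\min(\beta,1)$ and $\bar\gamma=\min(\gamma,1)$. Our two rates are
$$\psi_+=(L/n)^{\beta/(2\beta+1)}+(\sqrt L/n)^{1/\{1+1/(2\beta)+1/(4s)\}},$$
$$\psi_0=(L/n)^{\beta/(2\beta+1)}+(L/n)^{\bar\gamma/(1+1/\bar\beta)}+n^{-\bar\gamma/(1+1/\bar\beta+1/s)}.$$
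The constants $c,c_0,A$, and those implicit in $\lesssim$, depend only on $(\gamma,s,\beta,\theta,B)$. Throughout, $2\le n\le p\le e^{c_0n}$ with $c_0$ sufficiently small. In particular, $n$ is large and both rates are small.

### 2.1. Estimation of the Index

Fix $j$ and $x$, and let $\psi$ be the target rate. Write $\lambda(t)$ for the hazard given $X_j=x$, and set $\Lambda(t)=\int_0^t\lambda$ and $\Theta(t)=\int_0^t\lambda^\gamma$. Then
$$\Phi_j(t,x)=\int_0^t e^{-\gamma\Lambda}\,d\Theta. \tag{1}$$

Split the subjects into groups $g=0,1,2,3$ of size $\lfloor n/4\rfloor$. Divide the covariate range into $R_0=\lfloor\theta^2n/(400L)\rfloor$ equal bins with midpoints $x_r$. Let $N_r^g$ and $y_r^g$ be the failure count and the number at risk in bin $r$ and group $g$.

Call a window $h\le1$ *admissible* if $h^\beta\ge(L/n)^{\bar\beta/(\bar\beta+1)}$. For such $h$, the product $R_0h$ is large. Choose weights $\ell_r$, supported on $|x_r-x|\le h$ and of size $O\{1/(R_0h)\}$, such that $\sum_r\ell_rq(x_r)=q(x)$ for all polynomials $q$ of degree less than $\beta$. For example, average the Lagrange interpolation weights of $u\asymp R_0h$ disjoint progressions of midpoints, each with $\lceil\beta\rceil$ terms and step $u/R_0$. Define
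$$d\widehat\Lambda_h^g(t)=\sum_r\ell_r\,dN_r^g(t)/y_r^g(t),\qquad h_0=\psi^{1/\beta}.$$

We estimate $\Lambda$ by $\widehat\Lambda^1_{h_0}$, and $\Theta$ by one of the estimators $\widehat\Theta$ below. Among step functions with rational knots and rational values in $[0,B/\theta]$, choose $\tilde\lambda$ to minimize, within $1/n$,
$$\sup_t\Big|\int_0^t\tilde\lambda-\widehat\Lambda_{h_0}^1(t)\Big|+\sup_t\Big|\int_0^t\tilde\lambda^\gamma-\widehat\Theta(t)\Big|.$$
Substituting $\tilde\lambda$ in (1) gives $\widehat\Phi_j(t,x)$. We compute $\widehat{\mathcal I}_j$ from these curves, with $x,x'\in\{0,1/n,\ldots,1\}$.

### 2.2. Densities Bounded Away from Zero

Replace $s$ by $\min\{s,\beta/(4\beta+2)\}$, which changes $\psi_+$ by at most a factor of two. Put
$$\psi=\psi_+,\quad h_*=\psi^{1/(2\beta)},\quad n_*=nh_*,\quad k_*=\psi^{-1/(2s)},\quad \mu=\frac{\beta+1}{4\beta+2}.$$
Note that $s/\beta<\mu<1/2$. Divide the study period into $K$ equal blocks, where $K$ is the power of two in $[n_*\psi,2n_*\psi)$.

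For $k$ a power of two, let $P_k$ map a function or signed measure to its histogram on intervals of length $1/k$, and let $D_k=P_{2k}-P_k$. For $K\le k<k_*$, set
$$h_k=\max\{h_0,\ h_*(k/k_*)^\mu\},$$
and let $m_k$ be the largest power of two not exceeding $\min\{k,n_*(k_*/k)^{3/4}\}$. Finer details in time are thus estimated with wider covariate windows. For a block $I$, summing over these $k$, define
$$\widehat Q_2=\sum_k\int_I(D_k\widehat\Lambda^1_{h_k})(D_k\widehat\Lambda^2_{h_k}),$$
$$\widehat Q_3=3\sum_k\int_I\{(P_{m_k}-P_K)\widehat\Lambda^3_{h_*}\}(D_k\widehat\Lambda^1_{h_*})(D_k\widehat\Lambda^2_{h_*}).$$

Let $w$ be $K\widehat\Lambda^0_{h_*}(I)$ projected onto $[\theta,B/\theta]$. With $\varphi(u)=u^\gamma$, put
$$V_I=\frac{\varphi(w)}K+\varphi'(w)\Big\{\widehat\Lambda^1_{h_0}(I)-\frac wK\Big\}+\frac{\varphi''(w)}2\widehat Q_2+\frac{\varphi'''(w)}6\widehat Q_3.$$
Clip $V_I$ to $[-\rho,\rho]$, where $\rho=2(B/\theta)^\gamma\psi/L$. Then $\widehat\Theta(t)$ is the sum of the clipped values over the blocks contained in $[0,t]$.

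The third-order Haar expansion follows Kerkyacharian and Picard (1996), and the truncation at $m_k$ is of the kind used by Robins et al. (2008). The graded windows are the new ingredient.

### 2.3. Densities That May Vanish

Put $\psi=\psi_0$, $\varepsilon=\psi^{1/\bar\gamma}$ and $\tilde h=\varepsilon^{1/\bar\beta}$. Let $B_1\lesssim1$ bound the Hölder norms of the hazard in both arguments. Take a minimal $\varepsilon$-net of $\{u\ge0:\|u\|_{C^s}\le B_1\}$ in the supremum norm. Add $(B_1+1)\varepsilon$ to each member, and call the resulting class $\mathcal W$.

Among group 0 subjects with $|X_j-x|\le\tilde h$, monitor at each time the first $\tilde y=\lceil\theta^2n\tilde h/64\rceil$ who are at risk, or all of them if fewer remain. Let $y(t)$ be the number monitored, and let $N(t)$ count their failures. Choose $w\in\mathcal W$ to maximize $\int\log w\,dN-\int wy\,dt$. Define
$$\widehat\Theta(t)=(1-\gamma)\int_0^tw^\gamma\,du+\gamma\int_0^tw^{\gamma-1}(u)\,d\widehat\Lambda^1_{h(u)}(u),\qquad h(u)=\{\psi w^{1-\bar\gamma}(u)\}^{1/\beta}.$$
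For $\gamma<1$, the window narrows at times when the hazard is small. Patschkowski and Rohde (2016) used level-dependent bandwidths in density estimation.

## 3. Minimax Rates and Sure Screening Properties

For $a>0$, let $\|u\|_{C^a}$ be the largest of the supremum norms of the derivatives of orders $0,\ldots,\lceil a\rceil-1$ and the Hölder constant of the last one, with exponent $a-\lceil a\rceil+1$. Fix $\gamma,s,\beta>0$, $0<\theta\le1/8$ and $B\ge1$. We impose the following conditions for all $j$ and all $t,x\in[0,1]$.

(A1) The density of $X_j$ is at least $\theta$.

(A2) $T$ and $C$ are independent given $X_j$, and $P(Y>1|X_j=x)\ge\theta$.

(A3) $\|f_j(\cdot|x)\|_{C^s}\le B$ and $\|f_j(t|\cdot)\|_{C^\beta}\le B$.

(A4) $f_j(t|x)\ge\theta$.

Let $\mathcal P_0$ be the class of laws satisfying (A1)–(A3), and let $\mathcal P_+$ be the subclass also satisfying (A4). The covariate densities and the censoring law need no smoothness, and the covariates may be dependent.

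Condition (A2) conditions on one covariate at a time, whereas Hong et al. (2018) condition on all of them. Both versions hold when $C$ is independent of everything else. Our lower bounds use uncensored data, so they apply under either version. Condition (A4) corresponds to the positivity in their (C2), which excludes the hazard in their Figure 1. They assume no smoothness in $x$, since their target is the sliced index.

Call an estimator *$d$-accurate* on a class if $P(\max_j|\widehat{\mathcal I}_j-\mathcal I_j|\ge d)<1/4$ for every law in the class.

THEOREM 1. *Let $\gamma\ne1$.*

*(a) Under every law in $\mathcal P_+$, the estimator of Sections 2.1 and 2.2 satisfies $\max_j|\widehat{\mathcal I}_j-\mathcal I_j|\le A\psi_+$ with probability at least $1-1/p$.*

*(b) No estimator is $c\psi_+$-accurate on $\mathcal P_+$. Moreover, for every rule $\widehat{\mathcal M}$ selecting at most $p^{1/2}$ covariates, some law in $\mathcal P_+$ has $\mathcal M=\{j\}$, $\mathcal I_j\ge c\psi_+$, all other indices zero, and $P(j\in\widehat{\mathcal M})\le p^{-1/8}$.*

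COROLLARY 1. *Consider $\mathcal P_+$ with $\gamma\ne1$ and $\log p\asymp n^\alpha$, where $0<\alpha<1$. Suppose that $\min_{j\in\mathcal M}\mathcal I_j\ge2n^{-v}$ for some $v>0$, and put*
$$\alpha^*=1-(2+1/\beta)v-\max\{v/(2s)-1,\,0\}.$$
*If $\alpha<\alpha^*$, then with probability tending to one, $\{j:\widehat{\mathcal I}_j\ge n^{-v}\}$ contains $\mathcal M$ and has at most $2n^v\sum_j\mathcal I_j$ elements. If $\alpha>\alpha^*$, every rule selecting at most $p^{1/2}$ covariates misses an active covariate with worst-case probability tending to one.*

THEOREM 2. *(a) For every $\gamma>0$ and every law in $\mathcal P_0$, the estimator of Sections 2.1 and 2.3 satisfies $\max_j|\widehat{\mathcal I}_j-\mathcal I_j|\le A\psi_0$ with probability at least $1-1/p$.*

*(b) If $\gamma<1$, no estimator is $c\psi_0(\log n)^{-4}$-accurate on $\mathcal P_0$. If $\gamma\ge1$ and $s\ge\max(\beta,1)$, no estimator is $c\psi_0$-accurate on $\mathcal P_0$.*

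The last two terms of $\psi_0$ do not improve as $\beta$ increases beyond one. In the lower bound, this saturation comes from densities that vanish linearly at an end of the covariate range.

We now turn to slicing. Fix $2\le R\le n$, and let $\mathcal O_{jr}$ list the outcomes $(Y,\delta)$ of subjects with $X_j\in((r-1)/R,r/R]$. A *sliced estimator* has the form
$$\widehat{\mathcal I}_j=\max_{r<r'}H_{rr'}(\mathcal O_{jr},\mathcal O_{jr'}),$$
where the $H_{rr'}$ are arbitrary measurable functions. Both $R$ and these functions may depend on $n$, $p$ and the class parameters. The definition covers statistic (2) of Hong et al. (2018) on these slices, with any kernel, bandwidth or bias correction. The covariates in our lower bounds are uniform, so the slices are also population quantile slices.

THEOREM 3. *Let $p\ge n^8$.*

*(a) If $\gamma\ne1$, no sliced estimator is $c(\sqrt L/n)^{1/\{1+1/\beta+1/(4s)\}}$-accurate on $\mathcal P_+$.*

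*(b) If $\gamma<1$, no sliced estimator is $c(L/n)^{\beta\gamma/(2\beta\gamma+1)}$-accurate on $\mathcal P_0$.*

## 4. Examples

In these examples, $p\ge n^8$ grows polynomially in $n$, and logarithmic factors are omitted.

EXAMPLE 1. *Let $s=\beta=2$. For positive densities, the minimax rate is $n^{-2/5}$ at every power. If densities may vanish, it is $n^{-2\min(\gamma,1)/5}$. Every power below one is then harder to estimate than the Kolmogorov index, and $\gamma=1/2$ halves the exponent.*

EXAMPLE 2. *For positive densities and $\gamma\neq1$, slicing loses a power of $n$ whenever $s<1/4$. With $\beta=1$ and $s=1/6$, the minimax rate is $n^{-1/3}$, but no sliced estimator improves on $n^{-2/7}$.*

EXAMPLE 3. *If densities may vanish and $\beta\le1$, slicing loses a power of $n$ whenever $(s+1)/(2s)<\gamma<1$. Take $s=2$ and $\gamma=0.8$, both used by Hong et al. (2018), and let $\beta=1$. The minimax rate is $n^{-8/25}$, but no sliced estimator improves on $n^{-4/13}$.*

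## 5. Discussion

For $\gamma=1$ we have $\Theta=\Lambda$, and one covariate window attains the regression rate. For other powers, our estimators let the window depend on the time scale or on the size of the hazard. Theorem 3 supports the practice of combining several slicings, but it gives no bound for fused statistics or for a data-driven choice of $R$.

The proof of Theorem 1(a) uses (A4) only to bound four derivatives of $u^\gamma$. Hence $\psi_+$ is also the minimax rate on $\mathcal P_0$ when $\gamma\in\{2,3\}$ or $\gamma\ge4$, with the pilot projected onto $[0,B/\theta]$.

Two questions remain open on $\mathcal P_0$: the exact logarithmic factor for $\gamma<1$, and the rate for noninteger $\gamma\in(1,4)$ when $s<\max(\beta,1)$. Our estimators use the class parameters and are designed to establish rates. In particular, the search over $\mathcal W$ is not a practical algorithm.

## 6. Supplementary Materials

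### 6.1. Preliminaries

We use the standard counting process martingales (Andersen et al., 1993) and two published facts.

- If a martingale $W$ starts at zero, has jumps bounded by $a$, and has $\langle W\rangle(1)\le\sigma^2$, then $P(\sup_{t\le1}|W(t)|>\sigma\sqrt{2z}+2az)\le2e^{-z}$ (van de Geer, 1995). We call this Bernstein's inequality.
- A bounded subset of $C^s[0,1]$ has an $\varepsilon$-net in the supremum norm with log-cardinality $O(\varepsilon^{-1/s})$ (Kolmogorov and Tikhomirov, 1961).

By (A2), the conditional survival function is at least $\theta$ on $[0,1]$. The hazard is therefore at most $B/\theta$ and satisfies (A3) with a constant $B_1\lesssim1$. Under (A4), it is at least $\theta$.

Fix $j$. Let $\mathcal E$ be the event that every bin contains, in every group, at least $y_0=\theta^2n/(16R_0)$ subjects with $Y>1$. Chernoff's inequality gives $P(\mathcal E^c)\le4R_0e^{-6L}\le p^{-5}$.

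For the analysis, replace $dN_r^g/y_r^g$ by $\lambda(t|x_r)\,dt$ whenever $y_r^g(t)<y_0$. This changes nothing on $\mathcal E$. Let $\mathcal F_t$ be generated by the values of $X_j$ and the failures and censorings observed up to time $t$. Given $\mathcal F_t$, the four groups are independent.

LEMMA 1. *For admissible $h$, which may be a deterministic function of $t$,*
$$d\widehat\Lambda_h^g=\{\lambda(t)+b(t)\}\,dt+dW(t),$$
*where $b$ is predictable, $W$ is a martingale, both depend only on group $g$, and*
$$|b|\lesssim h^\beta,\qquad d\langle W\rangle\lesssim\frac{\lambda+h^{\bar\beta}}{nh}\,dt,\qquad|\Delta W|\lesssim\frac1{nh}.$$

*Proof.* The drift of $dN_r^g/y_r^g$ is an average of hazards at covariate values in bin $r$. It differs from $\lambda(t|x_r)$ by $O(R_0^{-\bar\beta})=O(h^\beta)$. Polynomial reproduction and $\sum_r|\ell_r|\lesssim1$ give the bound on $b$.

The martingales of different bins are orthogonal and have no common jumps. Hazards in the window are at most $\lambda+O(h^{\bar\beta})$. Finally, $\sum_r\ell_r^2/y_0$ and $\max_r|\ell_r|/y_0$ are both $O\{1/(nh)\}$. ∎

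Both rates satisfy $L\le n\psi^{2+1/\beta}$. Lemma 1 and Bernstein's inequality therefore give $\sup_t|\widehat\Lambda_{h_0}^1-\Lambda|\lesssim\psi$ with probability $1-O(p^{-5})$. We shall prove, for fixed $j$ and $x$, that
$$\sup_t|\widehat\Theta(t)-\Theta(t)|\lesssim\psi\quad\text{with probability }1-O(p^{-5}). \tag{2}$$

This suffices for both upper bounds. The integrals of $\tilde\lambda$ and $\tilde\lambda^\gamma$ are then uniformly within $O(\psi)$ of $\Lambda$ and $\Theta$. Integration by parts in (1) gives $\sup_t|\widehat\Phi_j-\Phi_j|\lesssim\psi$. A union bound covers all $p(n+1)$ pairs $(j,x)$. Restricting $x$ to the grid costs $O(n^{-\bar\beta})$ on $\mathcal P_+$ and $O(n^{-\bar\beta\bar\gamma})$ on $\mathcal P_0$, which is $O(\psi)$ in each case.

### 6.2. Proof of Theorem 1(a)

The definition of $\psi=\psi_+$ gives
$$(nh_0)^{-1/2}\le\psi/\sqrt L,\qquad \sqrt{k_*}/n_*\le\psi/\sqrt L. \tag{3}$$
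Consequently,
$$L/\psi\le K\le n_*,\qquad K^{-s}\le\psi^{1/4},\qquad k_*\le n_*^2,\qquad\psi^{1/2}/K\le\psi/\sqrt{KL}. \tag{4}$$

Fix a block $I$. Let $E$ and $\|\cdot\|$ denote the conditional mean and conditional $L^2$ norm given the history at its left endpoint. Call a variable $Z$ *small* if
$$|EZ|\lesssim\psi/K\quad\text{and}\quad\|Z\|\lesssim\psi/\sqrt{KL}.$$
Steps 1–3 show that $V_I-\Theta(I)$ is small.

*Step 1: expansion.* Let $\bar\lambda$ be the mean of $\lambda$ on $I$, and put $Q_m=\int_I(\lambda-\bar\lambda)^m$. We have $|\lambda-\bar\lambda|\lesssim\psi^{1/4}$ on $I$ and $|D_k\lambda|\lesssim k^{-s}$. On each dyadic interval of length $1/k$, the function $D_k\lambda$ takes opposite values on the two halves. Telescoping therefore gives
$$Q_2=\sum_{k\ge K}\int_I(D_k\lambda)^2,\qquad Q_3=3\sum_{k\ge K}\int_I\{(P_k-P_K)\lambda\}(D_k\lambda)^2.$$
Both are $O(\psi^{1/2}/K)$, and the terms with $k\ge k_*$ contribute $O(\psi/K)$.

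Let $V_I^\circ$ be $V_I$ with $\bar\lambda/K$, $Q_2$ and $Q_3$ in place of their estimates. Expand $\int_I\varphi(\lambda)$ to third order about $\bar\lambda$. Comparison with $V_I^\circ$ gives
$$K|V_I^\circ-\Theta(I)|\lesssim(w-\bar\lambda)^2+|w-\bar\lambda|\psi^{1/2}+\psi.$$
By Lemma 1, $E(w-\bar\lambda)^2\lesssim h_*^{2\beta}+K/n_*\lesssim\psi$. Since $w$ is bounded, (4) shows that $V_I^\circ-\Theta(I)$ is small.

The difference $\widehat\Lambda^1_{h_0}(I)-\bar\lambda/K$ is small by Lemma 1 and (3). The factors $\varphi^{(m)}(w)$ are bounded and conditionally independent of groups 1–3. It remains to show that $\widehat Q_2-Q_2$ and $\widehat Q_3-Q_3$ are small.

*Step 2: means.* Means of products factor across groups. Also, $h_k^\beta\le h_*^\beta=\psi^{1/2}\le k^{-s}$ for $k<k_*$. The bias of level $k$ in $\widehat Q_2$ is thus at most a constant times
$$K^{-1}k^{-s}h_k^\beta\le(\psi/K)\{k^{-s}+(k/k_*)^{\mu\beta-s}\}.$$
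Since $\mu\beta>s$, these bounds sum to $O(\psi/K)$.

In $\widehat Q_3$, the three factors estimate quantities of sizes $O(\psi^{1/4})$, $O(k^{-s})$ and $O(k^{-s})$. Each has bias $O(\psi^{1/2})$. The resulting total bias is $O(K^{-1}\psi^{3/4}\sum_{k\ge K}k^{-s})=O(\psi/K)$.

Replacing $P_k$ by $P_{m_k}$ adds $O(m_k^{-s}k^{-2s}/K)$ when $m_k<k$. In that case put $z=k_*/k$. Then $n_*z^{3/4}<k$, so $z^{7/4}<k_*/n_*\le n_*$, and hence $m_k\gtrsim n_*z^{3/4}\ge z^{5/2}$. It follows that $m_k^{-s}k^{-2s}\lesssim\psi z^{-s/2}$. These contributions also sum to $O(\psi/K)$.

*Step 3: second moments.* By (4), it suffices to bound $\|\widehat Q_2\|$ and $\|\widehat Q_3\|$. Fix a level $k$ with its window $h$, and let $J$ range over the $k/K$ intervals of length $1/k$ in $I$.

By Lemma 1, $D_k\widehat\Lambda_h^g=\pm(u_J^g+\xi_J^g)$ on $J$. The drift part satisfies $|u_J^g|\lesssim k^{-s}$. The martingale parts $\xi_J^g$ are orthogonal across $J$, with $\|\xi_J^g\|^2\lesssim k/(nh)$. Up to a constant factor, the level contributes
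$$k^{-1}\sum_Je_J(u_J^1+\xi_J^1)(u_J^2+\xi_J^2).$$
For $\widehat Q_2$, we have $e_J=1$. For $\widehat Q_3$, $e_J$ is the value of $(P_{m_k}-P_K)\widehat\Lambda_{h_*}^3$ on $J$, so $\|e_J\|\lesssim1+\sqrt{m_k/n_*}$.

Expand the product into four sums. By independence of the groups, each of the three sums containing some $\xi$ has orthogonal summands. Their norms are at most a constant times
$$K^{-1/2}\max_J\|e_J\|\Big\{\frac{k^{-s}}{\sqrt{nh}}+\frac{\sqrt k}{nh}\Big\}.$$
By (3), this is at most a constant times $\psi/\sqrt{KL}$ multiplied by
$$k^{-s}+(k/k_*)^{1/2-\mu}\ \text{ for }\widehat Q_2,\qquad k^{-s}+(k/k_*)^{1/8}\ \text{ for }\widehat Q_3.$$
For $\widehat Q_3$ we used $m_k\le k$ in the first term and $m_k/n_*\le(k_*/k)^{3/4}$ in the second. Both expressions have bounded sums over $k$.

The remaining sum is $O(k^{-2s}/K)$ for $\widehat Q_2$. For $\widehat Q_3$, it equals $\int_Iq\,d\widehat\Lambda^3_{h_*}$, where $q=(P_{m_k}-P_K)(u^1u^2)$. This function is $O(k^{-2s})$ and is conditionally independent of group 3. The norm of the integral is therefore $O[k^{-2s}\{K^{-1}+(Kn_*)^{-1/2}\}]$. In both cases, (3) and (4) bound the sum over $k$ by $O(\psi/\sqrt{KL})$.

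*Step 4: concentration.* Let $Z_I$ be the clipped value of $V_I$ minus $\Theta(I)$. Since $0\le\Theta(I)\le\rho/2$, we have $|Z_I|\le\min\{2\rho,|V_I-\Theta(I)|\}$. Clipping changes $V_I$ by at most $2\{V_I-\Theta(I)\}^2/\rho$, whose mean is $O(\psi/K)$. Thus $Z_I$ is small.

Using $e^u\le1+u+u^2$ for $|u|\le1$, we obtain $E\exp\{\pm Z_I/(2\rho)\}\le\exp(AL/K)$. Iterate this bound over successive blocks and apply Markov's inequality to each of the $K\le p$ partial sums. With probability $1-O(p^{-5})$, all of them are $O(\rho L)=O(\psi)$. Within a block, $\Theta$ changes by $O(1/K)=O(\psi)$. This proves (2). ∎

### 6.3. Proof of Theorem 2(a)

The definition of $\psi=\psi_0$ gives
$$L\le n\psi^{2+1/\beta},\qquad \max(L,\varepsilon^{-1/s})\le n\varepsilon^{1+1/\bar\beta}\le n\varepsilon^{1+1/\beta}. \tag{5}$$

*Step 1: the pilot.* We adapt the likelihood argument of Barron and Cover (1991). The monitored process has intensity $y\lambda^\dagger$, where $\lambda^\dagger$ is predictable and $|\lambda^\dagger-\lambda|\le B_1\varepsilon$. The window contains at least $R_0\tilde h/4$ whole bins, so $y\equiv\tilde y$ on $\mathcal E$. By construction, some deterministic $w_*\in\mathcal W$ satisfies $\lambda^\dagger\le w_*\le\lambda^\dagger+A\varepsilon$.

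For each $u\in\mathcal W$, the exponential supermartingale
$$\exp\Big\{\tfrac12\int\log(u/w_*)\,dN-\int(\sqrt{u/w_*}-1)\lambda^\dagger y\,dt\Big\}$$
has mean at most one. With probability at least $1-p^{-5}$, all these exponents are at most $\log|\mathcal W|+5L$. Moreover,
$$(\sqrt{u/w_*}-1)\lambda^\dagger-\tfrac12(u-w_*)\le-\tfrac12(\sqrt u-\sqrt{w_*})^2+A\varepsilon.$$
The likelihood of $w$ is at least that of $w_*$. If $\mathcal E$ also holds, it follows that
$$\int_0^1(\sqrt w-\sqrt{w_*})^2\lesssim\varepsilon+(\varepsilon^{-1/s}+L)/\tilde y\lesssim\varepsilon.$$
Since $(\sqrt{w_*}-\sqrt\lambda)^2\lesssim\varepsilon$ and $\lambda/w\le2+2(\sqrt w-\sqrt\lambda)^2/\varepsilon$, we obtain
$$\int_0^1(\sqrt w-\sqrt\lambda)^2\lesssim\varepsilon,\qquad\int_0^1\lambda/w\lesssim1. \tag{6}$$

*Step 2: the correction.* Condition on group 0 and assume (6). We have $\varepsilon\le w\lesssim1$ and $\varepsilon\le h^\beta\le w$. Also $h\le1$ because $\psi$ is small, so $h(\cdot)$ is admissible.

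For $u\ge0$, we have $|u^\gamma-1-\gamma(u-1)|\lesssim(1+u)^{\gamma-\bar\gamma}(\sqrt u-1)^2$. By homogeneity,
$$|\lambda^\gamma-w^\gamma-\gamma w^{\gamma-1}(\lambda-w)|\lesssim\varepsilon^{\bar\gamma-1}(\sqrt\lambda-\sqrt w)^2.$$
By (6), this remainder integrates to $O(\varepsilon^{\bar\gamma})=O(\psi)$. The drift error from Lemma 1 is $O(w^{\gamma-1}h^\beta)=O(\psi)$.

The martingale part has jumps of order $w^{\bar\gamma-1}/(nh)\le\psi/(n\varepsilon^{1+1/\beta})\le\psi/L$. Its predictable variation is at most a constant times
$$\int_0^1\frac{w^{2\bar\gamma-2}(\lambda+h^{\bar\beta})}{nh}\,dt.$$
The quantity $w^{2\bar\gamma-1}/(nh)$ is a multiple of a power of $w$, so it is largest at an end of the range of $w$. The two end values are $\psi^2/(n\varepsilon^{1+1/\beta})$ and $O\{1/(n\psi^{1/\beta})\}$. Both are $O(\psi^2/L)$ by (5).

The term with $\lambda$ is therefore $O(\psi^2/L)$ by (6). If $\beta\le1$, the same bound holds for the term with $h^{\bar\beta}$, because $h^\beta\le w$. If $\beta>1$, that term is at most $\varepsilon^{2\bar\gamma-2}/n=\psi^2/(n\varepsilon^2)\le\psi^2/L$. Bernstein's inequality now proves (2). ∎

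### 6.4. A Construction for the Lower Bounds

All models below are uncensored and have uniform covariates. Let $0<f_0(t|x)\le1/2$ be a baseline on $[0,1]^2$, and spread the remaining conditional mass uniformly over $t\in(1,2]$. Consider perturbations
$$f(t|x)=f_0(t|x)+\chi(x)\zeta(t),\qquad\int_0^1\chi=\int_0^1\zeta=0,$$
with $\zeta$ supported in $[0,1]$. They leave both marginal laws unchanged.

Draw $T$ from its marginal law, and then draw the covariates independently given $T$. Under $\mathbb P_0$, every pair $(T,X_j)$ follows $f_0$. Under $\mathbb P_j$, pair $j$ follows $f$ instead, where $\zeta$ may be drawn at random once for the whole sample. If $\zeta'$ is an independent copy of $\zeta$, then
$$\Gamma:=E_0\Big(\frac{d\mathbb P_j}{d\mathbb P_0}\Big)^2=E\Big(1+\iint\frac{\chi^2\zeta\zeta'}{f_0}\Big)^n\le E\exp\Big(n\iint\frac{\chi^2\zeta\zeta'}{f_0}\Big). \tag{7}$$

LEMMA 2. *Suppose that $\Gamma\le p^{1/4}$. Every rule with $|\widehat{\mathcal M}|\le p^{1/2}$ satisfies $p^{-1}\sum_j\mathbb P_j(j\in\widehat{\mathcal M})\le p^{-1/8}$. If the index of $f$ always differs from that of $f_0$ by at least $2d$, no estimator is $d$-accurate on a class containing these models.*

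*Proof.* By the Cauchy–Schwarz inequality, $\mathbb P_j(j\in\widehat{\mathcal M})\le\{\Gamma\,\mathbb P_0(j\in\widehat{\mathcal M})\}^{1/2}$. Average over $j$ and apply Jensen's inequality.

For the second claim, select $j$ if it is the only covariate whose estimate differs from the baseline index by at least $d$. A $d$-accurate estimator would select the correct covariate with probability above $3/4$, contradicting the first claim. ∎

Fix an infinitely differentiable function $\omega$, supported in $(0,1)$ and odd about $1/2$, with $0\le\omega\le1$ on $[0,1/2]$ and $\omega=1$ on $[1/8,3/8]$. Put
$$\omega_\sigma(t)=\sum_{i=1}^k\sigma_i\,\omega(kt-i+1).$$
Following Ingster (1987), take independent random signs $\sigma_i$, and consider
$$f_0=b,\qquad f=b+a\,\omega(x/h)\,\omega_\sigma(t),\qquad 2a\le b\le1/4,\quad h\le1. \tag{8}$$
These models belong to $\mathcal P_0$ if $a\le c\min(h^\beta,k^{-s})$, and to $\mathcal P_+$ if also $b=1/4$. The perturbed covariate is the only active one, and all other indices are zero. By (7), $\Gamma\le\cosh^k(z/k)$, so
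$$\log\Gamma\le\min(z,z^2/k),\qquad z=na^2h/b. \tag{9}$$

Compare $x=h/4$ with $x=0$. Taking $t=1/2$ gives the first bound below. Taking $t=1$ and using the curvature of $u^\gamma$ gives the second:
$$\mathcal I\gtrsim b^{\gamma-1}a\quad(k=1),\qquad\qquad\mathcal I\gtrsim b^{\gamma-2}a^2\quad(\gamma\ne1). \tag{10}$$

### 6.5. Proofs of Theorem 1(b) and Corollary 1

Use (8) with $b=1/4$ and $c$ small. First take $k=1$, $h=(L/n)^{1/(2\beta+1)}$ and $a=ch^\beta$. Then $z=4c^2L$, and $\mathcal I\gtrsim(L/n)^{\beta/(2\beta+1)}$. This holds for every $\gamma>0$.

Next put $\eta=(\sqrt L/n)^{1/\{2+1/\beta+1/(2s)\}}$, and take $h=\eta^{1/\beta}$, $k=\lceil\eta^{-1/s}\rceil$ and $a=c\eta$. Then $z^2/k\le16c^4L$ and $\mathcal I\gtrsim\eta^2$, which is the second term of $\psi_+$.

In both cases $\Gamma\le p^{1/4}$. Apply Lemma 2 to the case with the larger signal. Its bound on the average probability must hold for some $j$ and some fixed signs. This proves Theorem 1(b).

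For Corollary 1, observe that $n^v\psi_+\to0$ if $\alpha<\alpha^*$, and $n^v\psi_+\to\infty$ if $\alpha>\alpha^*$. In the first case, all errors are below $n^{-v}/2$ with probability tending to one. Every active covariate is then selected, and every selected covariate has $\mathcal I_j\ge n^{-v}/2$. In the second case, apply Theorem 1(b). ∎

### 6.6. Proof of Theorem 2(b)

The first term of $\psi_0$ is a lower bound by Section 6.5. It dominates the other two when $\gamma\ge1$ and $s\ge\max(\beta,1)$. We may therefore assume that $\gamma<1$.

Fix an infinitely differentiable $\chi_0$ on $[0,\infty)$ that vanishes on $[1,\infty)$, with $\chi_0(0)=1$, $|\chi_0|\le1$ and $\int\chi_0=0$. For a large constant $A$ and a small $\eta>0$, put $h=(A\eta)^{1/\beta}$ and
$$f_0=\frac{x^{\bar\beta}+\eta}4,\qquad f=f_0+\frac\eta4\chi_0(x/h)\,\omega_\sigma(t),$$
where now $\sigma\in[0,1]^k$ and $k\le(A\eta)^{-1/s}$. The norms $\|\eta\chi_0(\cdot/h)\|_{C^\beta}$ and $\|\eta\omega_\sigma\|_{C^s}$ are $O(1/A)$. For $A$ large, these models lie in $\mathcal P_0$, and $\eta|\chi_0(x/h)-1|\le x^{\bar\beta}$.

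It follows that $f(t|0)\le f(t|x)\le f(t|1)$, so the index equals $\Phi(1,1)-\Phi(1,0)$. It exceeds the baseline index by
$$\Big(\frac\eta4\Big)^\gamma\frac1k\sum_{i=1}^kG(\sigma_i),\qquad G(u)=1-\int_0^1(1+u\omega)^\gamma=\sum_{m=2,4,\ldots}g_mu^m. \tag{11}$$
Here $0\le G\le1$ and $g_m=|\binom\gamma m|\int\omega^m\gtrsim m^{-1-\gamma}$. Treating $\beta\le1$ and $\beta>1$ separately gives
$$\int_0^h\frac{\eta^2\,dx}{x^{\bar\beta}+\eta}\lesssim\eta^{1+1/\bar\beta}\log(1/\eta). \tag{12}$$

*The second term.* Take $k=1$, $\sigma_1=1$ and $\eta=c\{L/(n\log n)\}^{1/(1+1/\bar\beta)}$. By (7) and (12), $\Gamma\le p^{1/4}$. Lemma 2 and (11) give a lower bound of order $\eta^\gamma$.

*The third term.* We use moment matching, as in Lepski et al. (1999) and Cai and Low (2011). Let $(T,X_1)$ follow $f$, and let the other covariates be independent noise. Take
$$\eta=c(n\log n)^{-1/(1+1/\bar\beta+1/s)},\qquad k=\lfloor(A\eta)^{-1/s}\rfloor,\qquad m_0=\lceil\log n\rceil.$$

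Let $\nu$ be the image of the signed measure $\cos(m_0y)\,dy/(2\pi)$ on $[-\pi,\pi]$ under $y\mapsto\cos^2(y/2)$. Its total variation is at most one, and
$$\int u^m\,d\nu=4^{-m}\binom{2m}{m+m_0}.$$
These moments are nonnegative and vanish for $m<m_0$. By Stirling's formula, they are at least $c/m_0$ for $m_0^2\le m\le2m_0^2$. We may thus write $\nu=\nu_1-\nu_0$ with probability measures $\nu_0,\nu_1$ on $[0,1]$, and
$$\int G\,d\nu\gtrsim m_0^{-1-2\gamma}\gtrsim(\log n)^{-3}.$$

Draw the $\sigma_i$ independently, either all from $\nu_0$ or all from $\nu_1$. The average in (11) has variance at most $1/k$, and $k$ grows polynomially in $n$. Outside events of vanishing prior probability, the two priors therefore give indices separated by at least $c\eta^\gamma(\log n)^{-3}$.

To compare the two mixtures, change the prior of one coordinate $i$ at a time, holding the other coordinates fixed. Relative to $\sigma_i=0$, the likelihood ratio is $\prod_{l=1}^n(1+\sigma_iZ_l)$. The $Z_l$ are independent and centered, and (12) gives
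$$EZ_l^2\lesssim\eta^{1+1/\bar\beta}\log(1/\eta)/k,$$
which is at most $1/n$ when the constant in $\eta$ is small. By orthogonality,
$$E\Big\{\int\prod_l(1+uZ_l)\,d\nu(u)\Big\}^2\le\sum_{m\ge m_0}\binom nmn^{-m}\le\sum_{m\ge m_0}\frac1{m!}.$$
The total variation distance between the mixtures is thus at most $k(\sum_{m\ge m_0}1/m!)^{1/2}$, which tends to zero.

An estimator accurate to half the separation would give a test with total error at most $1/2+o(1)$, a contradiction. Finally, in each of the two constructions, $\eta^\gamma$ is at least a constant times the corresponding term of $\psi_0$ divided by $(\log n)^{1/2}$. ∎

### 6.7. Proof of Theorem 3

Suppose that a sliced estimator with $R$ slices is $d$-accurate.

*Variation within a slice.* Use (8) with $k=1$, $h=1/R$ and $a=cR^{-\beta}$. The perturbation averages to zero over every slice, so the outcomes and slice labels have the same joint law as under $\mathbb P_0$. Apply (10), with $b=1/4$ for $\mathcal P_+$ and $b=2a$ for $\mathcal P_0$. This gives
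$$d\gtrsim R^{-\beta}\ \text{ on }\mathcal P_+,\qquad d\gtrsim R^{-\beta\gamma}\ \text{ on }\mathcal P_0. \tag{13}$$

*Information in two slices.* Now use (8) with $h=1$ and $b=1/4$. Fix $r<r'$. Retain all survival times, and record only whether $X_1$ lies in slice $r$, in slice $r'$, or elsewhere. Since $\int\omega=0$ and $|\omega|\le1$, the conditional mean of $\omega(X_1)$ given this label has second moment at most $4/R$. For these reduced data, (9) holds with $z=16na^2/R$.

Consider the choices
$$k=1,\quad a=c\min\{1,(LR/n)^{1/2}\},$$
and
$$k=\lceil\eta^{-1/s}\rceil,\quad a=c\eta,\quad\eta=\min\{1,(\sqrt LR/n)^{2s/(4s+1)}\}.$$
For either choice, the likelihood ratio of the reduced data has second moment at most $p^{1/4}$.

Let $\pi=\mathbb P_0(\widehat{\mathcal I}_1\ge d\mid T_1,\ldots,T_n)$. Under $\mathbb P_0$, all indices are zero, and the $p$ estimates are conditionally independent and identically distributed given the survival times. Accuracy implies
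$$\mathbb P_0(\pi>1/p)\le\frac{1/4}{1-e^{-1}}<0.4.$$

The survival times have the same law under $\mathbb P_1$. For covariate 1, the event $\{H_{rr'}\ge d,\ \pi\le1/p\}$ depends only on the reduced data and has null probability at most $1/p$. The Cauchy–Schwarz inequality and a union bound give
$$\mathbb P_1(\widehat{\mathcal I}_1\ge d)\le0.4+R^2p^{-3/8}\le0.4+1/n<3/4.$$
Accuracy therefore fails if $\mathcal I_1\ge2d$ for all choices of signs. By (10), on either class,
$$d\gtrsim\min\{1,(LR/n)^{1/2}\},\qquad d\gtrsim\min\{1,(\sqrt LR/n)^{4s/(4s+1)}\}. \tag{14}$$

Combining the first bound in (13) with the second in (14), and minimizing over $R$, proves part (a). Combining the second bound in (13) with the first in (14) proves part (b). ∎
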